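# On kernel classification with nonignorable missing labels: a counterexample and short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the kernel classifiers of Mojirsheibani (2021) for labels that are missing nonignorably. The main theorem of that paper asserts exponentially fast convergence in probability to the Bayes error, without external data or an identifying assumption. We show that it is false as stated, so that no proof at full strength exists. Its conclusion is then recovered in two forms: for the original classifier under a condition that cannot be weakened except for ties, and without that condition when a random fraction of the nonrespondents is followed up. The first theorem of the same paper is proved at full strength, with explicit constants. All the positive results follow from one algebraic inequality and one concentration bound, both proved here.

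**Keywords** Classification, exponential tilting, identifiability, kernel, missing data.

## 1 Introduction

Missing responses are hardest to handle when the chance of observing a response depends on its value. A widely used model for this situation is due to Kim and Yu (2011). For a covariate $X\in\mathbb R^d$, a label $Y\in\{0,1\}$, and the indicator $\delta$ that $Y$ is observed, it postulates

$$\pi(x,y):=P\{\delta=1\mid X=x,Y=y\}=\big[1+e^{g(x)}\varphi^*(y)\big]^{-1},\tag{1}$$

with $g$ arbitrary and $\varphi^*(y)=e^{\gamma y}$. We call $\varphi^*$ the tilt. The observed data alone do not determine it (Robins et al. (2000)). Kim and Yu (2011) therefore use external data, and Shao and Wang (2016) use an instrument, that is, a covariate absent from $g$.

Mojirsheibani (2021), cited below as M21, studies two kernel classifiers under (1). The first plugs in an arbitrary estimator of $\gamma$ and is the subject of Theorem 1 of M21. The second selects a tilt from a class of positive functions by minimizing a weighted error on a testing sample. The main result, Theorem 3 of M21, claims an exponential bound on the excess error of this second classifier, with neither external data nor an instrument. Later work brings such information back: Mojirsheibani et al. (2022) assume an instrument, and Mojirsheibani (2025) uses a follow-up subsample for functional covariates. We know of no earlier counterexample to the original claim.

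This note makes two contributions. The first is negative. Theorems 2 and 3 and Corollary 1 of M21 are false, and they remain false for any other classifier based on the same data. Example 1 shows this with a table of eight probabilities.

The second is a short proof of what can be saved. Each classifier in M21 is the sign of a homogeneous function of three kernel counts: those of the labels observed to be 0, observed to be 1, and missing. The counts do not involve the tilt. A single concentration bound for them therefore handles all tilts at once, including data-dependent ones, and no smoothness is needed. By comparison, the proof of Theorem 1 in M21 invokes the theorem of Devroye and Krzyżak (1989) four times and needs a further decomposition for the estimated tilt. The only concentration result that we quote is the inequality of McDiarmid (1989).

Section 2 states the results, Section 3 gives two examples, and Section 4 contains the proofs. Statements and numbers quoted from M21 refer to its preprint version.

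## 2 Main results

### 2.1 Background and the plug-in classifier

Let $\mu$ be the law of $X$ and let $\eta(x)=P\{Y=1\mid X=x\}$. The error of a classifier $\psi$ is $L(\psi)=P\{\psi(X)\ne Y\}$, computed conditionally on the data if $\psi$ depends on them. Its minimum $L^*$ is attained by $\psi^*=I\{\eta>1/2\}$.

The data are $n$ iid copies $(X_i,Z_i)$ of $(X,Z)$, where

$$Z=\big(\delta(1-Y),\ \delta Y,\ 1-\delta\big).$$

Put $a(x)=(a_0(x),a_1(x),a_2(x))=E[Z\mid X=x]$. Under (1), both $a_0+a_1$ and $a_2$ are positive. For a positive function $\varphi$ and $v=(v_0,v_1,v_2)\in[0,\infty)^3$, define, with $0/0=0$,

$$T_\varphi(v)=\varphi(0)v_0+\varphi(1)v_1,\qquad q_\varphi(v)=\frac{\varphi(1)v_1}{T_\varphi(v)},\qquad D_\varphi(v)=v_1-v_0+\big(2q_\varphi(v)-1\big)v_2,\tag{2}$$

and write $\Delta_\varphi(x)=D_\varphi(a(x))$. Model (1) says that

$$P\{\delta=0,Y=y\mid X=x\}=e^{g(x)}\varphi^*(y)\,a_y(x),\qquad y=0,1.\tag{3}$$

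Summing over $y$ gives the first identity below. Substituting it into (3) gives $\eta=a_1+q_{\varphi^*}(a)a_2$, which is the second:

$$e^{g}=\frac{a_2}{T_{\varphi^*}(a)},\qquad 2\eta-1=\Delta_{\varphi^*}.\tag{4}$$

The kernel classifier with tilt $\varphi$, trained on $m\le n$ observations, is

$$\widehat\psi_{m,\varphi}(x)=I\{D_\varphi(N(x))>0\},\qquad N(x)=\sum_{i=1}^m Z_i\,K\big((x-X_i)/h\big).\tag{5}$$

This is classifier (13) of M21. Indeed, the regression estimate used there is $(N_1+q_\varphi(N)N_2)/(N_0+N_1+N_2)$, which exceeds $1/2$ exactly when $D_\varphi(N)>0$.

As in M21, we assume throughout that $h\to0$ and $mh^d\to\infty$ as $n\to\infty$, and that the kernel $K\ge 0$ is *regular*. This means that, for some $b,r>0$, one has $K(z)\ge b$ for $|z|<r$, and $\overline K(z):=\sup_{|y-z|<r}K(y)$ is integrable. Set

$$\sigma=\frac{r}{2\sqrt d},\qquad \rho=\frac{1}{b\sigma^{d}}\int\overline K(z)\,dz .$$

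The remaining assumptions keep their labels from M21.

**Assumption A1.** $\pi(x,y)\ge\pi_{\min}>0$ for all $x$ and $y$.

**Theorem 1** *Let $\varphi^*(y)=e^{\gamma y}$ and assume A1. For an arbitrary estimator $\widehat\gamma$, let $\widehat\psi_n$ be the classifier (5) with $m=n$ and $\varphi(y)=e^{\widehat\gamma y}$. Whatever the law of $(X,Y)$, for each $\beta>0$ and all large $n$,*

$$P\big\{L(\widehat\psi_n)-L^*>\beta\big\}\le\exp\Big\{-\frac{n\pi_{\min}^2\beta^2}{288\rho^2}\Big\}+P\big\{|\widehat\gamma-\gamma|>\beta/5\big\}.$$

This contains Theorem 1 of M21. The threshold for $|\widehat\gamma-\gamma|$ depends on the tolerance there too; see the choice made after display (41) of that paper.

### 2.2 A general class of tilts

Now let $\mathcal F$ be a class of functions $\varphi:[0,1]\to(0,B]$ that contains $\varphi^*$.

**Assumption A5.** For some $\varphi_{00}>0$ and every $\varphi\in\mathcal F$, one has $T_\varphi(a(x))=E[\delta\varphi(Y)\mid X=x]\ge\varphi_{00}$ for $\mu$-a.e. $x$.

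In M21, $\mathcal F$ is totally bounded in the supremum norm, $\varepsilon_m\downarrow0$, and $\mathcal F_{\varepsilon_m}\subset\mathcal F$ is a finite $\varepsilon_m$-cover. A tilt $\widehat\varphi\in\mathcal F_{\varepsilon_m}$ is chosen by minimizing an inverse-probability-weighted error of (5) on the remaining $\ell=n-m$ observations. Three more assumptions are made there:

- **A2:** $X$ has a compactly supported density that is bounded away from zero and infinity on its support, with bounded first derivatives in the interior.
- **A3:** $K$ is a density with finite first moments, and $h$ is as above.
- **A4:** $E[\delta\mid X=x]$ and $E[\delta\varphi(Y)\mid X=x]$ have bounded first derivatives.

Theorem 3 of M21 claims that under A1–A5, for each $\beta>0$ and all large $n$,

$$P\big\{L(\widehat\psi_{m,\widehat\varphi})-L^*>\beta\big\}\le 2|\mathcal F_{\varepsilon_m}|e^{-c_1\ell}+c_2e^{-c_3m}+\ell\,|\mathcal F_{\varepsilon_m}|\big(c_4e^{-c_5mh^d}+c_6e^{-c_7mh^d}\big).\tag{6}$$

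Here $c_1,c_3,c_5$ are positive functions of $\beta-\kappa_0\varepsilon_m$, while $\kappa_0$ and the other $c_j$ are positive constants.

The obstruction to (6) is that different members of $\mathcal F$ may call for different decisions. To measure this, put

$$\Delta^-(x)=\inf_{\varphi\in\mathcal F}\Delta_\varphi(x),\qquad \Delta^+(x)=\sup_{\varphi\in\mathcal F}\Delta_\varphi(x).$$

**Theorem 2** *Assume A5 and suppose that $\mu\{\Delta^-<0<\Delta^+\}>0$. Then there are a number $\beta>0$ and two laws $P_1,P_2$ of $(X,Y,\delta)$ with the following properties. Both satisfy A1 and (1), with tilts in $\mathcal F$, and both leave the law of $(X,Z)$ unchanged. For every $n$ and every classifier $\psi_n$ based on the data, possibly randomized,*

$$P_1\{L_1(\psi_n)-L_1^*>\beta\}+P_2\{L_2(\psi_n)-L_2^*>\beta\}\ge1,$$

*where $L_j$ and $L_j^*$ are computed under $P_j$.*

Assumptions A2–A5 involve the law only through $(X,Z)$, so they cannot exclude this situation. The family of indistinguishable laws used in the proof is the familiar one from sensitivity analysis (Robins et al. (2000)), and the argument is Le Cam's two-point method.

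**Remark 1** The proof in M21 fails in the computation preceding its display (54). That computation uses $E(\delta\mid X,Y)=\pi_\varphi(X,Y)$ for every candidate $\varphi$, where $1/\pi_\varphi(x,y)=1+a_2(x)\varphi(y)/T_\varphi(a(x))$. The equality holds for $\varphi^*$ but not in general. In fact, $a_1/\pi_\varphi(\cdot,1)=(1+\Delta_\varphi)/2$ and $a_0/\pi_\varphi(\cdot,0)=(1-\Delta_\varphi)/2$. For $\psi_\varphi=I\{\Delta_\varphi>0\}$, the population version of the selection criterion is therefore

$$E\left[\frac{\delta\,I\{\psi_\varphi(X)\ne Y\}}{\pi_\varphi(X,Y)}\right]=\frac12\int\big(1-|\Delta_\varphi|\big)\,d\mu .$$

This favors the tilt under which classification would be easiest, whether or not that tilt is the true one.

What does hold for the classifier of M21? Define

$$U=\{x:\Delta^-(x)\le0\le\Delta^+(x)\},\qquad \Gamma=\int_U|2\eta-1|\,d\mu .$$

**Theorem 3** *Assume A5, and let $\widehat\varphi$ be any data-dependent member of $\mathcal F$, such as the one chosen in M21. For each $\beta>0$ there is a $c>0$ such that, for all large $n$,*

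$$P\big\{L(\widehat\psi_{m,\widehat\varphi})-L^*>\Gamma+\beta\big\}\le e^{-cm}.$$

**Remark 2** If $\mu(U)=0$, then $\Gamma=0$ and Theorem 3 implies (6), because $h\to0$ makes $e^{-cm}\le c_6e^{-c_7mh^d}$ eventually. Assumptions A1, A2 and A4, the moment conditions in A3, and total boundedness are not used. The condition $\mu(U)=0$ is restrictive, but Theorem 2 shows that it is necessary for consistency under all laws compatible with the observations, apart from the ties $\Delta^-=0$ or $\Delta^+=0$. The principle that a decision requires only an identified sign comes from the literature on partial identification; see Manski (2000) and Cui (2021).

### 2.3 Selection with a follow-up subsample

When the sign is not identified, more information is needed. We use the follow-up scheme and selection criterion of Mojirsheibani (2025). Let $\xi_{m+1},\dots,\xi_n$ be iid Bernoulli variables with mean $p=p_n\in(0,1]$, independent of everything else. A missing label $Y_i$ in the testing sample is retrieved when $\xi_i=1$. Let $\widetilde\varphi$ minimize, over $\mathcal F_{\varepsilon_m}$, the quantity

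$$\widetilde L(\varphi)=\frac1\ell\sum_{i=m+1}^n\Big(\delta_i+\frac{(1-\delta_i)\xi_i}{p}\Big)I\{\widehat\psi_{m,\varphi}(X_i)\ne Y_i\}.\tag{7}$$

**Theorem 4** *Assume A5, let $\mathcal F$ be totally bounded, and let $\varepsilon_m\downarrow0$. Put $C=1+2B/\varphi_{00}$. For each $\beta>0$ and all large $n$,*

$$P\big\{L(\widehat\psi_{m,\widetilde\varphi})-L^*>\beta\big\}\le2|\mathcal F_{\varepsilon_m}|\exp\Big\{-\frac{\ell p^2\beta^2}{32}\Big\}+\exp\Big\{-\frac{m\beta^2}{128C^2\rho^2}\Big\}.$$

For fixed $p$, this is a bound of the form (6) without the terms in $mh^d$. Its first term is the usual hold-out bound, as in Theorem 2 of Mojirsheibani (2025). That paper obtains rates for functional covariates under Lipschitz and small-ball conditions. Theorem 4 is confined to $\mathbb R^d$ but needs neither condition.

**Corollary 1** *Suppose that $m/\log n\to\infty$. The error of the classifier in Theorem 3 converges to $L^*$ almost surely if $\Gamma=0$. The same holds for the classifier in Theorem 4 if $\ell p^2/\log(n|\mathcal F_{\varepsilon_m}|)\to\infty$.*

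## 3 Numerical examples

EXAMPLE 1. *[A counterexample to the main theorem of M21.]*
Let $X$ be uniform on $[0,1]^d$ and independent of $(Y,\delta)$. Consider two laws for the latter pair.

| | $\delta=1,\ Y=0$ | $\delta=1,\ Y=1$ | $\delta=0,\ Y=0$ | $\delta=0,\ Y=1$ |
|---|---|---|---|---|
| $P_1$ | 1/4 | 1/4 | 1/8 | 3/8 |
| $P_2$ | 1/4 | 1/4 | 3/8 | 1/8 |

Their selection probabilities are $[1+\frac12 3^{y}]^{-1}$ and $[1+\frac32 3^{-y}]^{-1}$, so (1) holds with $\gamma=\pm\log3$. Take $\mathcal F=\mathcal F_{\varepsilon_m}=\{3^y,3^{-y}\}$, the Gaussian kernel, $m=\lfloor n/2\rfloor$, and $h=m^{-1/(2d)}$. Under both laws, $a\equiv(1/4,1/4,1/2)$. Thus A1 holds with $\pi_{\min}=2/5$, A5 holds with $\varphi_{00}=1/4$, and A2–A4 are immediate. The growth conditions of Corollary 1 of M21 also hold.

Here $\eta\equiv5/8$ under $P_1$ and $\eta\equiv3/8$ under $P_2$. Hence $L_1^*=L_2^*=3/8$, whereas

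$$L_1(\psi)+L_2(\psi)=1\quad\text{for every classifier }\psi .$$

One of the two excess errors is therefore at least $1/8$. The data have the same distribution under both laws. Consequently, for any sequence of classifiers $\psi_n$, one of the two laws satisfies

$$P\{L(\psi_n)-L^*\ge1/8\}\ge1/2\quad\text{for infinitely many }n.\tag{8}$$

This contradicts Corollary 1 of M21, which asserts almost sure convergence. It also contradicts Theorem 2 of M21: that theorem bounds the excess over $\min_{\varphi\in\mathcal F_\varepsilon}L(\psi_\varphi)$, which is $L^*$ here, and its bound tends to zero.

Finally, (8) contradicts (6), however $c_1,c_3,c_5$ depend on their argument. For some integer $k$, all three exceed $1/k$ on an uncountable subset of $(0,1/9)$. Choose a strictly increasing sequence $t_m$ in this subset, let $\beta$ be its limit, and put $\varepsilon_m=(\beta-t_m)/\kappa_0$. This choice does not affect the classifier. The right side of (6) then tends to zero, although $\beta<1/8$.

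EXAMPLE 2. *[An unidentified tilt with an identified decision.]*
Let $a\equiv(1/10,2/5,1/2)$ and $\mathcal F=\{e^{\gamma y}:|\gamma|\le\log3\}$. Every member of $\mathcal F$ is compatible with the observations. However, $q_\varphi(a)$ ranges over $[4/7,12/13]$, so $\Delta^-\equiv13/35>0$. The set $U$ is empty, and Theorem 3 gives (6).

## 4 Proofs

Conditioning on $X$ gives the standard identity

$$L(\psi)-L^*=\int|2\eta-1|\,I\{\psi\ne\psi^*\}\,d\mu .\tag{9}$$

If $\psi=I\{F>0\}$, then $|2\eta-1|\le|F-(2\eta-1)|$ wherever $\psi\neq\psi^*$. By (4), it follows that

$$L(I\{F>0\})-L^*\le\int|F-\Delta_{\varphi^*}|\,d\mu .\tag{10}$$

We use McDiarmid's (1989) inequality in the following form. If a function $W$ of $k$ independent variables changes by at most $c$ when any one of them is changed, then $P\{W-EW>s\}\le\exp\{-2s^2/(kc^2)\}$ for all $s>0$.

The quantities $T_\varphi(a)$ and $\Delta_\varphi$ depend on $\varphi$ only through $(\varphi(0),\varphi(1))\in(0,\infty)^2$, and they do so continuously. Passing to a countable dense set of these pairs shows that $\Delta^\pm$ are measurable and that one null set serves for all $\varphi$ in A5. We discard that set. Below, $\|\cdot\|$ is the $\ell_1$ norm on $\mathbb R^3$.

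The first lemma is a form of the ratio identity used in Lemmas 4 and 5 of M21. The saving comes from stating it for an arbitrary vector and two arbitrary tilts.

**Lemma 1** *Write $a=a(x)$. For all positive functions $\varphi,\varphi'$ and all $v\in[0,\infty)^3$,*

$$|D_{\varphi'}(v)-D_\varphi(a)|\le\|v-a\|+\frac{2a_2}{T_\varphi(a)}\max_{y=0,1}\big|\varphi'(y)v_y-\varphi(y)a_y\big|.\tag{11}$$

*In particular, if A5 holds and $\varphi,\varphi'\in\mathcal F$, then with $C=1+2B/\varphi_{00}$,*

$$|D_{\varphi'}(v)-D_\varphi(a)|\le C\|v-a\|+2\|\varphi'-\varphi\|_\infty/\varphi_{00}.\tag{12}$$

PROOF OF LEMMA 1

Put $q=q_{\varphi'}(v)\in[0,1]$. By (2),

$$D_{\varphi'}(v)-D_\varphi(a)=(v_1-a_1)-(v_0-a_0)+(2q-1)(v_2-a_2)+2a_2\big(q-q_\varphi(a)\big).$$

The first three terms contribute at most $\|v-a\|$ in absolute value. For the last, note that $q\varphi'(0)v_0=(1-q)\varphi'(1)v_1$, even when $v_0=v_1=0$. Therefore

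$$\begin{aligned}T_\varphi(a)\big(q-q_\varphi(a)\big)&=q\varphi(0)a_0-(1-q)\varphi(1)a_1\\&=q\big[\varphi(0)a_0-\varphi'(0)v_0\big]+(1-q)\big[\varphi'(1)v_1-\varphi(1)a_1\big].\end{aligned}$$

The right side is a convex combination of the two brackets, which proves (11). For (12), bound the maximum in (11) by $B\|v-a\|+\|\varphi'-\varphi\|_\infty$ and use $a_2\le1$. □

Next we normalize the counts by a deterministic factor, as in Devroye et al. (1996, Ch. 10). Let

$$\lambda(x)=EK\big((x-X)/h\big),\qquad \widehat a(x)=\frac{N(x)}{m\lambda(x)},\qquad J=\int\|\widehat a-a\|\,d\mu .$$

The next proof shows that $0<\lambda<\infty$ almost everywhere. Since $D_\varphi(sv)=sD_\varphi(v)$ for $s>0$, we have

$$\widehat\psi_{m,\varphi}=I\{D_\varphi(\widehat a)>0\}\quad\text{for all $\varphi$ simultaneously, $\mu$-a.e.}\tag{13}$$

The following lemma is classical (Devroye and Krzyżak (1989); Györfi et al. (2002, Lemma 23.9)). We give a compact version of the usual covering argument in full.

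**Lemma 2** *For each $t>0$ and all large $n$, $P\{J>t\}\le\exp\{-mt^2/(8\rho^2)\}$.*

PROOF OF LEMMA 2

*Covering.* The kernel is bounded, because the integrable function $\overline K$ is at least $K(y)$ on the ball of radius $r$ about $y$. Partition $\mathbb R^d$ into cubes $Q$ of side $\sigma h$, and let $Q(x)$ be the one containing $x$. Their diameter is less than $rh$, so $\lambda(x)\ge b\mu(Q(x))$, which is positive a.e.

For measurable $G\ge0$, define $\overline G$ in the same way as $\overline K$. Then, for every $u$,

$$\int\frac{G((x-u)/h)}{\lambda(x)}\,\mu(dx)\le\frac1b\sum_Q\sup_{x\in Q}G\big((x-u)/h\big)\le\frac1{b\sigma^d}\int\overline G(z)\,dz .$$

The last step holds because the cubes $(Q-u)/h$ are disjoint and have volume $\sigma^d$, and on each of them $\overline G$ dominates the corresponding supremum.

Put $k(x,u)=K((x-u)/h)/\lambda(x)$, so that $\int k(x,u)\mu(du)=1$. The choices $G(z)=K(z)$ and $G(z)=K(z)\min(1,h|z|)$ give, for every $u$,

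$$\int k(x,u)\,\mu(dx)\le\rho,\qquad \int k(x,u)\min(1,|x-u|)\,\mu(dx)\le\omega_h,\tag{14}$$

where $\omega_h=(b\sigma^d)^{-1}\int\overline K(z)\min\{1,h(|z|+r)\}\,dz$. By dominated convergence, $\omega_h\to0$.

*Bias.* Fix $\tau>0$. Bounded Lipschitz functions are dense in $L_1(\mu)$, so there are $f:\mathbb R^d\to\mathbb R^3$ and $C_f<\infty$ with $\int\|a-f\|\,d\mu\le\tau$ and $\|f(u)-f(x)\|\le C_f\min(1,|x-u|)$. Inserting $f(u)$ and $f(x)$ and using (14), we get

$$\int\|E\widehat a-a\|\,d\mu\le\iint k(x,u)\|a(u)-a(x)\|\,\mu(du)\mu(dx)\le\rho\tau+C_f\omega_h+\tau .$$

*Variance.* Since $Z$ is a unit coordinate vector, $E\|\widehat a(x)-E\widehat a(x)\|\le2$ and

$$E\|\widehat a(x)-E\widehat a(x)\|^2\le3\sum_{j=0}^2\operatorname{Var}\widehat a_j(x)\le\frac3m\,E\,k(x,X)^2\le\frac{3\|K\|_\infty}{mb\,\mu(Q(x))}.$$

Choose a ball $S$ with $\mu(S^c)\le\tau$. The integral $\int_S\mu(Q(x))^{-1}\mu(dx)$ is at most the number of cubes meeting $S$, which is $O(h^{-d})$. The Cauchy–Schwarz inequality on $S$ now gives

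$$E\int\|\widehat a-E\widehat a\|\,d\mu\le2\tau+O\big((mh^d)^{-1/2}\big).$$

*Concentration.* As $\tau$ was arbitrary, $EJ\to0$. Thus $EJ\le t/2$ for large $n$. By (14), changing one observation changes $J$ by at most $2\rho/m$. McDiarmid's inequality with $s=t/2$ completes the proof. □

PROOF OF THEOREM 1

We may assume that $\beta\le1$. Suppose that $|\widehat\gamma-\gamma|\le\beta/5$. Then $\theta_y=e^{(\widehat\gamma-\gamma)y}$ satisfies $|\theta_y-1|\le e^{\beta/5}-1\le\beta/4$ for $y=0,1$.

Put $w_y=e^{g(x)+\gamma y}$. Assumption A1 gives $w_y\le\pi_{\min}^{-1}-1$, and (3) gives $w_ya_y\le1$. Apply (11) with $\varphi=\varphi^*$ and $\varphi'(y)=e^{\widehat\gamma y}$. In view of (4),

$$\begin{aligned}|D_{\varphi'}(\widehat a)-\Delta_{\varphi^*}|&\le\|\widehat a-a\|+2\max_y\big\{\theta_yw_y|\widehat a_y-a_y|+|\theta_y-1|\,w_ya_y\big\}\\&\le\frac{3}{\pi_{\min}}\|\widehat a-a\|+\frac\beta2 .\end{aligned}$$

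By (10) and (13), $L(\widehat\psi_n)-L^*\le3J/\pi_{\min}+\beta/2$. Now use Lemma 2 with $t=\pi_{\min}\beta/6$. □

PROOF OF THEOREM 2

For $\varphi\in\mathcal F$, define a law $P_\varphi$ by $X\sim\mu$ and

$$P_\varphi\{\delta=1,Y=y\mid X\}=a_y,\qquad P_\varphi\{\delta=0,Y=y\mid X\}=\frac{a_2\varphi(y)}{T_\varphi(a)}\,a_y,$$

where $a=a(X)$. This leaves the law of $(X,Z)$ unchanged. It satisfies (1) with tilt $\varphi$ and $e^g=a_2/T_\varphi(a)$, and it satisfies A1 because $e^g\varphi\le B/\varphi_{00}$. By (4), its regression function is $(1+\Delta_\varphi)/2$.

The extrema $\Delta^\pm$ may be taken over a countable subclass. Hence there are $\varphi_1,\varphi_2\in\mathcal F$ for which $A=\{\Delta_{\varphi_1}<0<\Delta_{\varphi_2}\}$ has positive measure. Let $P_j=P_{\varphi_j}$. At each point of $A$, any classifier $\psi$ disagrees with one of the two Bayes rules. So (9) gives

$$[L_1(\psi)-L_1^*]+[L_2(\psi)-L_2^*]\ge\int_A\min\big(|\Delta_{\varphi_1}|,|\Delta_{\varphi_2}|\big)\,d\mu=:3\beta>0 .$$

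At least one bracket exceeds $\beta$. Since $\psi_n$ has the same distribution under $P_1$ and $P_2$, the theorem follows. □

PROOF OF THEOREM 3

The function $M=\max(\Delta^-,-\Delta^+)$ is positive exactly off $U$. Choose $\tau>0$ such that $\mu\{0<M\le\tau\}\le\beta/2$.

Suppose that $M(x)>\tau$ and $C\|\widehat a(x)-a(x)\|\le\tau$. Then the numbers $\Delta_\varphi(x)$, $\varphi\in\mathcal F$, all have the sign of $\Delta_{\varphi^*}(x)$ and exceed $\tau$ in absolute value. By (12) with $\varphi=\varphi'=\widehat\varphi$, the number $D_{\widehat\varphi}(\widehat a(x))$ has that sign too. Hence $\widehat\psi_{m,\widehat\varphi}(x)=\psi^*(x)$.

It follows from (9) and Markov's inequality that

$$L(\widehat\psi_{m,\widehat\varphi})-L^*\le\Gamma+\frac\beta2+\mu\{C\|\widehat a-a\|>\tau\}\le\Gamma+\frac\beta2+\frac{CJ}{\tau}.$$

Now use Lemma 2 with $t=\beta\tau/(2C)$. □

PROOF OF THEOREM 4

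Let $V=\max_{\varphi\in\mathcal F_{\varepsilon_m}}|\widetilde L(\varphi)-L(\widehat\psi_{m,\varphi})|$, and choose $\varphi'\in\mathcal F_{\varepsilon_m}$ within $\varepsilon_m$ of $\varphi^*$. Since $\widetilde L(\widetilde\varphi)\le\widetilde L(\varphi')$, relations (10), (12) and (13) give

$$L(\widehat\psi_{m,\widetilde\varphi})-L^*\le2V+L(\widehat\psi_{m,\varphi'})-L^*\le2V+CJ+2\varepsilon_m/\varphi_{00}.$$

For large $n$, the last term is at most $\beta/2$. An excess error above $\beta$ then forces $V>\beta/8$ or $J>\beta/(4C)$.

Given the training sample, the summands in (7) are independent, lie in $[0,1/p]$, and have mean $L(\widehat\psi_{m,\varphi})$. McDiarmid's inequality for both tails and a union bound yield

$$P\{V>\beta/8\}\le2|\mathcal F_{\varepsilon_m}|\,e^{-\ell p^2\beta^2/32}.$$

Lemma 2 with $t=\beta/(4C)$ bounds the other probability. □

PROOF OF COROLLARY 1

Under the stated conditions, the bounds in Theorems 3 and 4 are summable in $n$ for every $\beta>0$. The Borel–Cantelli lemma applies. □

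## References

Cui, Y. (2021) Individualized decision-making under partial identification: three perspectives, two optimality results, and one paradox. arXiv:2110.10961.

Devroye, L., Györfi, L., Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

Devroye, L., Krzyżak, A. (1989) An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23, 71–82.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002) *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Kim, J.K., Yu, C.L. (2011) A semiparametric estimation of mean functionals with nonignorable missing data. *J. Amer. Statist. Assoc.* 106, 157–165.

Manski, C.F. (2000) Identification problems and decisions under ambiguity: empirical analysis of treatment response and normative analysis of treatment choice. *J. Econometrics* 95, 415–442.

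McDiarmid, C. (1989) On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

Mojirsheibani, M. (2021) On classification with nonignorable missing data. *J. Multivariate Anal.* 184, 104755.

Mojirsheibani, M. (2025) Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.

Mojirsheibani, M., Pouliot, W., Shakhbandaryan, A. (2022) On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

Robins, J.M., Rotnitzky, A., Scharfstein, D.O. (2000) Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*, 1–94. Springer, New York.

Shao, J., Wang, L. (2016) Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.
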